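# SECOND QUASI-CONJUGATES AND GRADIENTS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

Much is known about the smoothness of the second conjugate $f^{\vee\vee}$. Being convex, it has a gradient of locally bounded variation, and under growth conditions it is of class $C^{1,1}$ when $f$ is [7, 8]. Greenberg and Pierskalla [6] introduced its level set counterpart, the normalized second quasi-conjugate $f^{**}$. They related it to the surrogate dual and examined when it is closed. Later work on this envelope treats its continuity [5], pointwise formulas for its derivatives [5, 9], and its description by differential equations [1, 3]. We know of no integral estimate for its second derivatives.

We ask whether the gradient of $f^{**}$ has bounded variation when $f$ is smooth. Continuity of the gradient cannot be expected: for $f(x)=(x^2-1)^2+x/2$, the graph of $f^{**}$ has a corner. Nor does quasi-convexity alone help, since every monotone function of one variable is quasi-convex. For functions on $R^n$, $n\ge2$, with bounded level sets, we obtain the following answer.

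(a) If $f$ is $C^{1,1}$, or merely semiconcave, then $\omega(|\nabla f^{**}|)\nabla f^{**}$ has locally bounded variation for every concave weight $\omega$ (defined below) with $\int_0^1\omega(a)\,da/a<\infty$. For every other weight, including $\omega\equiv1$, the conclusion fails for some $f\in C^{1,1}$.

(b) If $f\in C^k$ with $k\ge(2n+1)^2$, then $\nabla f^{**}$ itself has locally bounded variation.

(c) The order in (b) must grow with the dimension, as in Sard's theorem. For $n\ge3$ and $\alpha<1$, the class $C^{n-1,\alpha}$ is not sufficient.

We do not determine the least order that suffices in (b).

Section 2 reduces the question to an estimate for the largest eigenvalue of the Hessian. Section 3 proves (a), (b) and (c). Section 4 carries the positive results over to the surrogate dual of a nonlinear program with linearly independent constraint gradients.

## 2. *Definitions and basic properties*

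Let $n\ge2$. As in [6], $xy$ is the inner product, $L_tf=\{x\mid f(x)\le t\}$, and
$$f^{**}(x)=\sup_y\,\inf\{f(w)\mid wy\ge xy\}.$$
A function is *coercive* if its level sets are bounded. It is *semiconcave* if on each ball it becomes concave after subtraction of a multiple of $|x|^2$. All smoothness classes are local. We write $|E|$ for volume and $\mathcal H$ for $(n-1)$-dimensional Hausdorff measure. We use standard facts about functions of bounded variation (BV) [2] and semi-algebraic sets [12].

With section 4 in mind, we take
$$f(x)=\min\{\varphi(x,p)\mid p\in R^d\},$$
where $\varphi:R^{n+d}\to R$ is continuous and coercive. The choice $d=0$ means $f=\varphi$. By [6, Theorem 5], compactness of the level sets gives $L_tf^{**}=\operatorname{conv}L_tf$. Hence
$$f^{**}(x)=\min\Big\{\max_{0\le i\le n}\varphi(w_i,p_i)\ \Big|\ x\in\operatorname{conv}\{w_0,\dots,w_n\}\Big\}.\tag{1}$$

**Definition :** A *weight* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that is positive and $C^1$ on $(0,\infty)$. It is a *Dini weight* if $\int_0^1\omega(a)\,da/a<\infty$. We put $\Phi(y)=\omega(|y|)y$.

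Thus $a^\alpha$ is a Dini weight for $0<\alpha\le1$, while the weight $1$ is not. Since $0\le a\omega'(a)\le\omega(a)-\omega(0)$, the map $\Phi$ is a $C^1$ homeomorphism of $R^n$, and its derivative is symmetric with
$$\omega(|y|)I\le D\Phi(y)\le2\omega(|y|)I.\tag{2}$$

Our estimates will be made for polynomial approximations of $\varphi$. Fix an open ball $B\subset R^n$, and let $2B$ be the concentric closed ball of twice the radius. Choose $\bar t>1+\max_{2B}f$, and choose $R$ with $L_{\bar t+1}\varphi\subset\{W\in R^{n+d}\mid |W|<R\}$. Let $M\ge1$.

**Definition :** A *model* is a polynomial $P$, restricted to the ball $|W|\le R+1$, with two properties.

(i) On this ball, $|P-\varphi|<1$, $|\nabla P|\le M$ and $D^2P\le MI$.

(ii) For every unit vector $y\in R^n$ and all reals $z,t$, at most $n+1$ points $W=(w,p)$ satisfy $wy=z$, $P(W)=t$ and $\nabla P(W)=(ay,0)$ with some $a>0$.

Property (ii) is generic among polynomials of any given degree at least $2n+3$. Indeed, prescribing values and gradients at $n+2$ distinct points imposes $(n+2)(n+d+1)$ independent linear conditions. The data $(y,z,t,W_i,a_i)$ of a violation range over a semi-algebraic set of dimension $n+1+(n+2)(n+d)$, which is one less.

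If $\varphi$ is semiconcave, mollification and polynomial approximation therefore give models that converge uniformly to $\varphi$ and share one $M$. If $\varphi\in C^k$, $k\ge2$, they may be taken to converge in $C^k$.

Given a model, let $u$ be the quasi-convex function defined by (1) with $P$ in place of $\varphi$. Put $K_t=L_tu$ and $\Omega=\{u<\bar t\}$. Then $\Omega$ is bounded, open and convex, and it contains $2B$. On $\Omega$ the function $u$ is semi-algebraic. It is also $M$-Lipschitz, as one sees by translating the $w_i$. On $2B$ we have $|u-f^{**}|\le\sup|P-\varphi|$. Constants $C$ may depend on $n,d,B,R,M,\omega$, but never on the degree of $P$.

The first theorem is a one-sided form of calculations found in [5, 9].

**Theorem 1 :** Let $x=\sum\lambda_iw_i$ be a convex combination, $t=u(x)$, and $|y|=1$. Suppose that near $w_i$ there is a $C^2$ function $f_i\ge u$ with $f_i(w_i)=t$ and $\nabla f_i(w_i)=a_iy$, $a_i>0$. For $\xi\in R^n$ define
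$$\frac1a=\sum\frac{\lambda_i}{a_i},\qquad \tau_i=\frac a{a_i},\qquad \xi_i=\xi+(\tau_i-1)(y\xi)y,\qquad q_i=\xi_iD^2f_i(w_i)\xi_i .$$
Then $\sum\lambda_i\tau_i=1$, $\sum\lambda_i\xi_i=\xi$, $|\xi_i|\le\max(1,\tau_i)|\xi|$, and
$$u(x+s\xi)\le t+sa\,y\xi+\frac{s^2}2\sum\lambda_i\tau_iq_i+o(s^2)\qquad(s\to0).$$

**Proof :** The first three assertions are immediate. Put $q=\sum\lambda_i\tau_iq_i$ and
$$w_i(s)=w_i+s\xi_i+\frac{s^2(q-q_i)}{2a_i}\,y .$$
Then $\sum\lambda_iw_i(s)=x+s\xi$, and $f_i(w_i(s))=t+sa\,y\xi+s^2q/2+o(s^2)$ for every $i$. Now use the quasi-convexity of $u$. Q.E.D.

Let $t<\bar t$, and let $y$ be an outer unit normal of $K_t$ at a boundary point $x$. Call $W=(w,p)$ a *contact point* if $P(W)\le t$ and $wy=xy$. Such a point maximizes $wy$ over $L_tP$, so
$$P(W)=t,\qquad\nabla P(W)=(ay,0)\quad\text{with }a\ge0.\tag{3}$$
Moreover, $x$ is a convex combination, with positive coefficients, of the $w$-components of some contact points. Every hyperplane supporting $K_t$ at $x$ contains those components.

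Suppose that $t$ is not one of the finitely many critical values of $P$. Then $a>0$ in (3), so $K_t$ is a convex body with a unique normal at each boundary point. There are at most $n+1$ contact points. We list them lexicographically, repeating the last if necessary, as $(w_i(x),p_i(x))$, $0\le i\le n$, and denote their gradient lengths by $a_i(x)$. The list depends only on $t$ and $y$.

**Definition :** A point $x\in\Omega$ is *regular* if $u$ is $C^2$ near $x$, $\nabla u(x)\ne0$, and $u(x)$ is not a critical value of $P$. At a regular point put
$$\tau_i(x)=\frac{|\nabla u(x)|}{a_i(x)},\qquad T(x)=\max_i\tau_i(x),\qquad x^{i,s}=(1-s)x+sw_i(x)\quad(0\le s\le 1).$$
Let $\Gamma(x)$ be the positive part of the largest eigenvalue of $D^2u(x)$. Put $\Gamma=0$ at all other points.

At almost every point that is not regular, $\nabla u$ and $D^2u$ vanish.

**Corollary 1.1 :** Let $x$ be regular.

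(i) If $x=\sum\lambda_iw_i(x)$ is a convex combination, then $1/|\nabla u(x)|=\sum\lambda_i/a_i(x)$. In particular $T(x)\ge1$.

(ii) If $x+\xi\in\Omega$, then $u(x+\xi)\le u(x)+\nabla u(x)\xi+2MT(x)^2|\xi|^2$. In particular $\Gamma\le4MT^2$.

(iii) If $x^{i,s}$ is also regular, then $1/\tau_i(x^{i,s})=s+(1-s)/\tau_i(x)$.

**Proof :** Apply Theorem 1 with $f_i=P(\cdot,p_i(x))$. The first order term gives (i).

If $T(x)|\xi|\le1$, then (ii) follows from $u(x+\xi)\le\max_iP(w_i+\xi_i,p_i)$ and $D^2P\le MI$. Otherwise it follows from the Lipschitz bound.

Finally, $x^{i,s}$ has the same level, normal and contact points as $x$, so (i) implies (iii). Q.E.D.

**Theorem 2 :** For every model and every weight, the total variation of $\Phi(\nabla u)$ in $B$ is at most
$$C+C\int_\Omega\omega(|\nabla u|)\,\Gamma\,dx .$$
If this integral stays bounded along models converging uniformly to $\varphi$, with $M$ fixed, then $\Phi(\nabla f^{**})\in BV(B)$.

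**Proof :** At every $x\in\Omega$ we have
$$u(x+s\xi)+u(x-s\xi)-2u(x)\le O(s^2).\tag{4}$$
This is clear if $x$ is interior to $K_{u(x)}$. Otherwise write $x=\sum\lambda_iw_i$ using contact points and positive coefficients. If all the numbers $a$ in (3) are positive, use Theorem 1. If one is zero, move only the corresponding $w_i$, by $\pm s\xi/\lambda_i$.

On each line, the derivative of $u$ is bounded and has a uniformly bounded number of smooth monotone pieces. Hence the pointwise Hessian, and with it $\Gamma$, is integrable. By (4), all jumps of this derivative are downward. Therefore $D^2u\le\Gamma I$ in the sense of distributions.

Let $u_\delta,\Gamma_\delta$ be mollifications. Put $N=\Gamma_\delta I-D^2u_\delta\ge0$ and $\omega_\delta=\omega(|\nabla u_\delta|)$. By (2),
$$\operatorname{div}\Phi(\nabla u_\delta)\le2n\,\omega_\delta\Gamma_\delta-\omega_\delta\operatorname{tr}N,\qquad |D(\Phi(\nabla u_\delta))|\le C\omega_\delta(\Gamma_\delta+\operatorname{tr}N).$$
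Eliminate $\operatorname{tr}N$, multiply by a cutoff equal to $1$ on $B$ and supported in $2B$, and integrate the divergence by parts. Letting $\delta\to0$ proves the estimate.

For the last assertion, BV compactness gives a subsequence along which $\Phi(\nabla u)$, and hence $\nabla u$, converges almost everywhere. The limit of $\nabla u$ must be $\nabla f^{**}$, and total variation is lower semi-continuous. Q.E.D.

## 3. *Variation of the gradient*

By Corollary 1.1, $\Gamma$ can be large only where some contact point has a much smaller gradient than $u$ has at $x$. We measure the set of such $x$ by sliding them toward that contact point. The finite approximation in the next proof is in the spirit of Caravenna and Daneri [4].

**Lemma 1 :** Let $K$ be a convex body with a unique outer unit normal $\nu(x)$ at each boundary point. Let $w:\partial K\to\partial K$ be a Borel map such that $\nu(w(x))=\nu(x)$ and $w(x)$ depends only on $\nu(x)$. Put $\sigma(x)=(1-s)x+sw(x)$, where $0<s<1$. Then, for Borel sets $A\subset\partial K$,
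$$\mathcal H(\sigma^{-1}A)\le(1-s)^{1-n}\,\mathcal H(A).$$

**Proof :** By Lusin's theorem it suffices to show $\mathcal H(\sigma E)\ge(1-s)^{n-1}\mathcal H(E)$ when $E$ is compact and $w$ is continuous on $E$.

Choose ordered finite sets $S_j\subset w(E)$ converging to $w(E)$ in the Hausdorff metric. Let $w^j(x)$ be the first point of $S_j$ that maximizes the inner product with $\nu(x)$. Because normals are unique, $w(x)$ is the only maximizer of this product in $w(E)$. By compactness, $w^j\to w$ uniformly on $E$.

The point $\sigma_j(x)=(1-s)x+sw^j(x)$ lies on the boundary of $K^j=(1-s)K+s\operatorname{conv}S_j$, and its only normal there is $\nu(x)$. So it determines $\nu(x)$, then $w^j(x)$, and then $x$. Thus $\sigma_j$ is injective. Since it is piecewise a homothety,
$$\mathcal H(\sigma_jE)=(1-s)^{n-1}\mathcal H(E).$$

The bodies $K^j$ converge to a convex body $K^\infty$. The restrictions of $\mathcal H$ to their boundaries therefore converge weakly [10, section 4.2]. A closed neighborhood $O$ of $\sigma E$ eventually contains $\sigma_jE$, whence $\mathcal H(O\cap\partial K^\infty)\ge(1-s)^{n-1}\mathcal H(E)$. Let $O$ shrink to $\sigma E$. Q.E.D.

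**Theorem 3 :** Fix a model and an index $i$. For each $s\in[\frac14,\frac12]$, the point $x^{i,s}$ is regular for almost every regular $x$. For $\tau\ge1$ and every Borel function $\zeta\ge0$,
$$\int_{1/4}^{1/2}\int_{\{\tau_i\ge\tau\}}\zeta(x^{i,s})\,dx\,ds\le\frac{2^{n+1}}{\tau^2}\int_\Omega\zeta\,dx .$$

**Proof :** By the coarea formula, for almost every $t<\bar t$, $\mathcal H$-almost every point of $\partial K_t$ is regular. Fix such a noncritical $t$. Lemma 1 applies to $x\mapsto x^{i,s}$ and shows that this map sends $\mathcal H$-almost every point to a regular point. On the regular set, $dx=V\,d\mathcal H\,dt$ with $V=1/|\nabla u|$, so the first assertion follows.

Suppose $\tau_i(x)\ge\tau$ and $x^{i,s}$ is regular. By Corollary 1.1(iii), $V(x)\le4V(x^{i,s})/\tau$, and $x^{i,s}$ belongs to
$$A_s=\{x'\in\partial K_t\text{ regular}\mid s\le1/\tau_i(x')\le s+1/\tau\}.$$
Lemma 1 gives
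$$\int_{\partial K_t\cap\{\tau_i\ge\tau\}}\zeta(x^{i,s})V(x)\,d\mathcal H\le\frac{2^{n+1}}\tau\int_{A_s}\zeta V\,d\mathcal H .$$
A given point lies in $A_s$ only for an interval of values $s$ of length at most $1/\tau$. Integrate in $s$ and then in $t$. Q.E.D.

Below, a *dyadic* number is an integer power of $2$. Put $m(\varepsilon)=|\{x\in\Omega\mid\varepsilon/2\le|\nabla u(x)|\le4\varepsilon\}|$. The sum of $m(\varepsilon)$ over dyadic $\varepsilon$ is at most $4|\Omega|$.

**Corollary 3.1 :** For $\tau\ge1$ and $\varepsilon>0$,
$$|\{\tau_i\ge\tau,\ \varepsilon/2<a_i\le\varepsilon\}|\le C\tau^{-2}m(\varepsilon),\qquad|\{T\ge\tau\}|\le C\tau^{-2}.$$

**Proof :** On the first set, $1\le\tau_i(x^{i,s})\le4$ for $s\in[\frac14,\frac12]$. Take $\zeta$ to be the indicator of the set defining $m(\varepsilon)$. The second bound follows by summing over $\varepsilon$ and $i$. Q.E.D.

Since $\Gamma\le4MT^2$, the second bound falls just short of controlling $\int\Gamma$. A Dini weight makes up the difference.

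**Theorem 4 :** If $f:R^n\to R$ is coercive and semiconcave, and $\omega$ is a Dini weight, then $\omega(|\nabla f^{**}|)\nabla f^{**}$ has locally bounded variation.

**Proof :** Take $d=0$ and consider a model. Classify the regular points by an index $i$ with $\tau_i=T$ and by dyadic numbers $\tau\ge1$, $\varepsilon$ with $\tau\le\tau_i<2\tau$ and $\varepsilon/2<a_i\le\varepsilon$. On such a class, $\Gamma\le C\tau^2$ and $|\nabla u|\le2\tau\varepsilon$. The class is empty unless $\tau\varepsilon\le2M$. By Corollary 3.1,
$$\int_\Omega\omega(|\nabla u|)\Gamma\,dx\le C\sum_\varepsilon m(\varepsilon)\sum_{\tau\le2M/\varepsilon}\omega(2\tau\varepsilon)\le C\int_0^{8M}\frac{\omega(a)}a\,da .$$
Theorem 2 completes the proof. Q.E.D.

To remove the weight, we show that $\Gamma$ is small on average where the gradient is small and $T$ is moderate. Here we borrow Yomdin's device [14] of replacing a smooth function by Taylor polynomials on small cubes. Let $k>4(n+1)(n+d)$ be an integer, and put
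$$\gamma=\frac{2(n+1)(n+d)}k<\frac12 .$$
Constants may now also depend on $k$ and on a bound for the $C^k$ norm of the model.

**Lemma 2 :** For $0<\varepsilon\le4M$ and $S\ge1$, let $G(\varepsilon,S)$ be the set of regular points with $|\nabla u|\le\varepsilon$ and $T\le S$. Then
$$\int_{G(\varepsilon,S)}\Gamma\,dx\le C\varepsilon^{1-2\gamma}S^{2\gamma}.$$

**Proof :** Let $v$ be the restriction of $u$ to the part of a line lying in $\Omega$, parametrized by length. It suffices to bound the variation of $v'$ on the points of $G(\varepsilon,S)$ by the stated quantity. Indeed, those points form finitely many intervals and single points, so the same bound then holds for the integral of $|v''|$ over them. Fubini's theorem in finitely many directions, with polarization, gives the lemma.

*Approximation.* Let $0<\delta\le M$. Cover the ball $|W|\le R$ by at most $C\delta^{-(n+d)/k}$ closed cubes lying in $|W|\le R+1$, on each of which $P$ is within $\delta$ of a polynomial $P_Q$ of degree less than $k$. For each $(n+1)$-tuple of cubes, consider on our line the function
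$$x\mapsto\min\Big\{\max_iP_{Q_i}(w_i,p_i)\ \Big|\ (w_i,p_i)\in Q_i,\ x\in\operatorname{conv}\{w_0,\dots,w_n\}\Big\}.$$
By (1), the minimum $v_\delta$ of all these functions is within $\delta$ of $v$.

The functions belong to one semi-algebraic family depending only on $n,d,k$. So for any two of them, at most $C$ points cut the line into open intervals on which one dominates the other and each is convex, concave or identically $+\infty$. Make these cuts for all pairs. We obtain at most $C\delta^{-\gamma}$ cut points, between which $v_\delta$ is convex or concave.

*Counting oscillations.* Suppose $s_0<\dots<s_N$ are points of $G(\varepsilon,S)$ at which the increments of $v'$ alternate in sign and exceed $h$ in size, where $0<h\le2\varepsilon$. Put
$$\Lambda=2MS^2,\qquad r=h/(8\Lambda),\qquad\delta=rh/16 .$$
Adding the inequalities of Corollary 1.1(ii) at the two ends of a rise shows that these ends are at least $4r$ apart. The same corollary shows that the mean slope of $v_\delta$ is at most $v'(s_j)+h/4$ on $[s_j,s_j+r]$, and at least $v'(s_j)-h/4$ on $[s_j-r,s_j]$, whenever these intervals lie in $\Omega$.

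Consider a rise, a fall and a rise, starting at $s_j$. The intervals
$$[s_j,s_j+r],\qquad[s_{j+1}-r,s_{j+1}],\qquad[s_{j+2},s_{j+2}+r]$$
lie in this order in $[s_j,s_{j+3}]$, and the middle one has strictly the greatest mean slope. Thus $v_\delta$ is neither convex nor concave on $[s_j,s_{j+3}]$, which must contain a cut point. Consequently
$$N\le C(S/h)^{2\gamma}.\tag{5}$$

*Summation.* For a finite real sequence, let $N(h)$ be the greatest number of increments in a subsequence whose increments alternate and exceed $h$ in size. The variation of the sequence is at most $\int_0^\infty N(h)\,dh$.

To see this, delete terms until the increments alternate, keeping the variation unchanged. Let $h_0$ be the size of the smallest increment. If it is at an end, delete the end term; otherwise delete both its terms. The variation drops by $h_0$ or $2h_0$, while $N(h)$ drops by at least $1$ or $2$, respectively, for $h<h_0$. Induction proves the claim.

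By (5), the variation in question is therefore at most $C\int_0^{2\varepsilon}(S/h)^{2\gamma}dh\le C\varepsilon^{1-2\gamma}S^{2\gamma}$. Q.E.D.

**Theorem 5 :** Let $f(x)=\min_p\varphi(x,p)$, where $\varphi\in C^k(R^{n+d})$ is coercive and $k>4(n+1)(n+d)$. Then $\nabla f^{**}$ has locally bounded variation.

**Proof :** By Theorem 2 we need only bound $\int\Gamma$ for models that are bounded in $C^k$. Fix $\theta$ with $2\gamma<\theta<1$. At a regular point $x$, call the index $i$ *fast* if $\tau_i(x)\ge T(x)^\theta$.

Let $s\in[\frac14,\frac12]$, and suppose all $x^{i,s}$ are regular, as is true for almost every regular $x$. For each fast index replace $w_i(x)$ by $x^{i,s}$. The point $x$ remains in the convex hull of the listed points. Apply Theorem 1, with $f_i=u$ at the new points and $f_i=P(\cdot,p_i(x))$ at the others. The first order term again gives $a=|\nabla u(x)|$, and the ratio belonging to a new point is $\tau_i(x)/\tau_i(x^{i,s})\le\tau_i(x)$. Hence
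$$\Gamma(x)\le MT(x)^{2\theta}+\sum_{i\text{ fast}}\tau_i(x)^2\,\Gamma(x^{i,s}).\tag{6}$$
The first term has bounded integral by Corollary 3.1, since $\theta<1$.

For the other terms, fix $i$ and dyadic numbers $\tau,S\ge1$. Consider the points where $i$ is fast, $\tau\le\tau_i<2\tau$ and $S\le T<2S$. There are none unless $S^\theta/2<\tau\le S$. At such a point Corollary 1.1(iii) gives $|\nabla u(x^{i,s})|\le4|\nabla u(x)|/\tau$. Since the contact points are unchanged,
$$x^{i,s}\in G(4M/\tau,\ 8S/\tau).$$
Apply Theorem 3 with $\zeta$ equal to $\Gamma$ on this set and zero elsewhere, and then apply Lemma 2. After averaging in $s$, these points contribute at most
$$C\tau^2\cdot\tau^{-2}\cdot\tau^{2\gamma-1}(S/\tau)^{2\gamma}=CS^{2\gamma}/\tau$$
to the integral of the $i$-th term in (6). The sum over $\tau$ is at most $CS^{2\gamma-\theta}$, and this is summable over dyadic $S\ge1$. Q.E.D.

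**Corollary 5.1 :** If $f\in C^k(R^n)$ is coercive and $k\ge(2n+1)^2$, then the distributional second derivatives of $f^{**}$ are locally finite measures.

We now show that the Dini condition is necessary, and that no order of smoothness independent of $n$ can replace it. The construction places many shallow wells on a Cantor set, in the manner of Whitney's example [13]. Each well turns a large face of the level set through a small angle.

**Theorem 6 :** Let $\omega$ be a weight that is not a Dini weight, and let $0<\alpha<1$. There is a coercive $f:R^n\to R$, of class $C^{1,1}$ if $n=2$ and $C^{n-1,\alpha}$ if $n\ge3$, such that $\omega(|\nabla f^{**}|)\nabla f^{**}$ does not have locally bounded variation.

**Proof :** Put $J(\varepsilon)=\int_\varepsilon^1\omega(a)\,da/a$. Choose $\varepsilon_j>0$ with
$$\sum\varepsilon_j\le\tfrac14,\qquad\sum\varepsilon_jJ(\varepsilon_j)=\infty .\tag{7}$$
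For instance, for $l=1,2,\dots$ take a block of equal terms with sum $2^{-l-2}$ and with $J\ge2^l$. Define
$$z_j=\sum_{i\ge j}\varepsilon_i,\qquad c_j=\tfrac14\sum_{i\ge j}\varepsilon_i^2,\qquad m_j=z_j-\varepsilon_j/2,\qquad z_\infty=c_\infty=0 .$$

*The wells.* We need a compact set $X\subset[4,5]\times[0,1]^{n-2}$ and a surjection $z:X\to[0,1]$ with $|z(v)-z(v')|\le C|v-v'|^\beta$. For $n=2$, take $X=[4,5]$, $z(v)=v-4$ and $\beta=1$.

For $n\ge3$, take $\beta=n-2+\alpha$ and define $\rho<\frac12$ by $\rho^\beta=2^{1-n}$. Let $X$ be the Cantor set obtained by repeatedly keeping the $2^{n-1}$ corner cubes of ratio $\rho$. Define $z(v)$ by reading the address of $v$ as an expansion in base $2^{n-1}$.

Let $Y$ be the compact set of points $(z_j,v)$ with $z(v)=z_j$, $1\le j\le\infty$. To such a point attach the polynomial $c_j+(s-z_j)^2$ in the variables $(s,v)$. Take two points of $Y$ at distance $\Delta$, with indices $i$ and $j$. Their polynomials differ by an affine function with slope $2|z_i-z_j|\le C\Delta^\beta$. At either point this affine function has absolute value at most $2(z_i-z_j)^2\le C\Delta^{\beta+1}$.

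Apply Whitney's extension theorem [11, Chapter VI] to these polynomials minus $s^2$, and add $s^2$ back. We obtain a function $\psi(s,v)$ of the required smoothness, equal to $c_j$ at $(z_j,v)\in Y$. Off $Y$ it is formed with a partition of unity, so it is a convex combination of the attached polynomials. For $i>j$ and $s\ge m_j$,
$$c_i+(s-z_i)^2\ge c_i+(\varepsilon_j/2+\varepsilon_{j+1}+\dots+\varepsilon_{i-1})^2\ge c_j ,$$
while $c_i\ge c_j$ for $i\le j$. Therefore
$$\psi(s,v)\ge c_j\quad\text{whenever }s\ge m_j.\tag{8}$$

*The function.* Write $x=(x_1,x_2,x')$ and $\ell_s(x)=x_2-sx_1-s^2/2$. Choose $\kappa\in(0,1]$ so that $\kappa|\partial_s\psi|\le1$ on $O=(-1,1)\times(3,6)\times(-1,2)^{n-2}$. Define $x=\Psi(s,v)$ on $O$ by
$$(x_1,x')=v,\qquad x_2=sx_1+s^2/2+\kappa\psi(s,v).$$
Since $\partial x_2/\partial s\ge1$, this is a diffeomorphism onto its image, as smooth as $\psi$. Put
$$f_1(x)=x_2+x_1^2/2,\qquad f_2=\kappa\psi\circ\Psi^{-1},\qquad H_j=\{x\mid\ell_{m_j}(x)\ge\kappa c_j\}.$$

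Both functions are at least $\kappa c_j$ on $H_j$, wherever they are defined. For $f_1$ this holds because $f_1-\ell_s=(x_1+s)^2/2$. For $f_2$, let $x=\Psi(s,v)\in H_j$. If $s\ge m_j$, use (8). If $s<m_j$, then $f_2(x)=\ell_s(x)\ge\ell_{m_j}(x)$.

Take smooth cutoffs $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $[-1,1]^n$, with support in $(-2,2)^n$. Let $\chi_2$ equal $1$ on $\Psi(Y)$, with compact support in $\Psi(O)$. Define
$$f=\chi_1f_1+\chi_2f_2+(1-\chi_1-\chi_2)(1+|x|^2).$$
This function is coercive and has the required smoothness. It is at least $\kappa c_j$ on the half-space $H_j$, so
$$f^{**}\ge\kappa c_j\quad\text{on }H_j.\tag{9}$$

On the hyperplane $\ell_{z_j}=\kappa c_j$, the function $f$ equals $\kappa c_j$ at a point $\Psi(z_j,v)$ with $v\in X$. It also equals $\kappa c_j$ at all points of this hyperplane with $x_1=-z_j$ and $x'\in[-1,1]^{n-2}$. Taking the convex hull gives
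$$f^{**}(x)\le\kappa c_j\quad\text{if }\ \ell_{z_j}(x)=\kappa c_j,\quad0\le x_1+z_j\le1,\quad x'\in[-\tfrac14,\tfrac14]^{n-2}.\tag{10}$$

*The variation.* Fix $j$ and a line parallel to the $x_2$-axis with $x'\in(-\frac14,\frac14)^{n-2}$ and $r=x_1+z_j\in(\varepsilon_j,1)$. Let $b_i$ be the height at which it meets $\ell_{z_i}=\kappa c_i$, and let $\mu_j$ be the height at which it enters $H_j$. Direct calculation gives
$$b_{j+1}<\mu_j<b_j,\qquad b_j-b_{j+1}=\kappa\varepsilon_j^2/4+\varepsilon_j(r-\varepsilon_j/2)\le\varepsilon_jr .$$
By (9), (10) and quasi-convexity, $f^{**}=\kappa c_j$ on $(\mu_j,b_j)$. As the line varies, these intervals fill an open set, so $\nabla f^{**}=0$ there.

Between $b_{j+1}$ and $\mu_j$, the Lipschitz function $f^{**}$ rises by at least $\kappa\varepsilon_j^2/4$. Its derivative along the line is thus at least $\kappa\varepsilon_j/(4r)$ on a set of positive length. By concavity of $\omega$, on almost every such line the essential variation of $\Phi(\nabla f^{**})$ over $(b_{j+1},b_j)$ is at least
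$$(\kappa/4)^2\,(\varepsilon_j/r)\,\omega(\varepsilon_j/r).$$

On a given line the admissible indices $j$ are consecutive, so these intervals are disjoint. Integrate over $r$ and $x'$, and sum over $j$. The variation in a bounded region is at least a positive multiple of $\sum\varepsilon_jJ(\varepsilon_j)$, which is infinite by (7). Q.E.D.

## 4. *Surrogate duality*

Let $f_0:R^N\to R$ and $g:R^N\to R^m$, $m\ge2$. Consider the program and its surrogate dual,
$$F(b)=\inf\{f_0(x)\mid g(x)\ge b\},\qquad D(b)=\sup_{\lambda\ge0}\,\inf\{f_0(x)\mid\lambda g(x)\ge\lambda b\}.$$
It is shown in [6] that $D=F^{**}$. The function $F$ is neither smooth nor coercive in general, but the parameter $p$ of section 2 lets us treat it.

**Theorem 7 :** Assume that $f_0$ is coercive, that $f_0$ and $g$ are $C^k$ with $k\ge2$, and that $\nabla g_1,\dots,\nabla g_m$ are linearly independent at every point. Then $U=\{b\mid D(b)<\infty\}$ is open, $D$ is locally Lipschitz on $U$, and:

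(i) $\omega(|\nabla D|)\nabla D$ has locally bounded variation in $U$ for every Dini weight $\omega$;

(ii) $\nabla D$ has locally bounded variation in $U$ if $k>4(m+1)(m+N)$.

**Proof :** Compactness and separation give
$$L_tD=\operatorname{conv}g(L_tf_0)-R^m_+ .$$
Since $g(R^N)$ is open, so is $U$. By quasi-convexity, each point of $U$ is the center of a ball $B$ on which $D\le t^*$ for some $t^*$. Choose $L$ so that $\beta_i-b_i\le L^2$ for all $i$, all $b\in B$ and all $\beta\in\operatorname{conv}g(L_{t^*}f_0)$.

The map $G(x,q)=g(x)-(q_1^2,\dots,q_m^2)$ is a submersion. Hence $L_{t^*}f_0\times[-L,L]^m$ is covered by finitely many sets $\Psi_j(A_j)$ of the following kind. The set $A_j$ is compact in a bounded open set $O_j\subset R^m\times R^N$, and $\Psi_j$ is a $C^k$ chart on $O_j$ with $G(\Psi_j(\beta,p))=\beta$. After translations in $p$, the $O_j$ are disjoint.

Let $x_j(\beta,p)$ be the $x$-component of $\Psi_j$. Let $\chi_j$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $A_j$ and supported in $O_j$. Put
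$$\varphi(\beta,p)=\sum_j\chi_j\,f_0(x_j(\beta,p))+\Big(1-\sum_j\chi_j\Big)\big(t^*+1+|\beta|^2+|p|^2\big).$$
Then $\varphi$ is coercive and $C^k$, and $f=\min_p\varphi$ is coercive and semiconcave. For $t\le t^*$,
$$g(L_tf_0)-[0,L^2]^m\ \subset\ L_tf\ \subset\ g(L_tf_0)-R^m_+ .$$
Taking convex hulls shows that $f^{**}=D$ on $B$. Now apply Theorems 4 and 5 with $n=m$ and $d=N$. Q.E.D.

Wherever it exists and is nonzero, $\nabla D(b)$ is an optimal surrogate multiplier. Indeed, it is nonnegative because $D$ is isotonic. Also, the open convex set $\{D<D(b)\}$ lies strictly below the hyperplane through $b$ with this normal, and it contains $g(x)$ whenever $f_0(x)<D(b)$. Theorem 7 therefore bounds the total change of these multipliers as the right-hand side varies. No convexity is assumed, and a surrogate duality gap may be present.
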